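\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Asu}{Assumption}
\newtheorem{Rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Hd}{\mathcal{H}_{\mathtt d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\te}{{\mathtt e}}
\newcommand{\tm}{{\mathtt m}}
\newcommand{\td}{{\mathtt d}}
\newcommand{\her}{{\mathsf H}}

\title{A Short Proof of Two Energy-Based Tracking Theorems\\
for Weakly Coupled Electromechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the two trajectory-tracking theorems of
Javanmardi, Borja, Yazdanpanah and Scherpen. The hypotheses are theirs, with one
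missing input matrix restored: a constant Hurwitz target matrix, positive bounds
on the Hessian of the target energy on an open set, an eigenvalue test, and a
compatible reference. We extend the weighted tracking error to the whole time
axis by two explicit exponentials and apply Plancherel's theorem once. No
Riccati equation, bounded real lemma or contraction metric is needed. The
argument gives a decay rate and an overshoot bound in closed form. They are
valid while the segment joining the state to the reference stays in the open
set, which is the case for all small initial errors if the set contains a tube
of fixed radius around the reference.
\end{abstract}

\noindent\textit{Key words:} Electromechanical systems, Port-Hamiltonian systems,
Trajectory tracking, Coupled damping, Plancherel's theorem.

\section{Introduction}

Electrostatic microactuators and magnetic levitation devices are typical weakly
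coupled electromechanical (EM) systems. Their input drives the electrical
subsystem and reaches the mechanical one only through the stored energy. Working
in the port-Hamiltonian (pH) framework, Javanmardi, Borja, Yazdanpanah and
Scherpen \cite{JBYS} give two static tracking controllers for such systems. Both
produce a closed loop $\dot\eta=F\nabla\Hd(\eta,t)$ with a constant matrix $F$.
The main results, \cite[Theorems 2 and 3]{JBYS}, assert exponential convergence
to a compatible reference when $F$ is Hurwitz, the Hessian of $\Hd$ lies between
two positive multiples of the identity on an open set, and an associated block
matrix has no imaginary eigenvalue.

In \cite{JBYS}, convergence is deduced from a criterion of Yaghmaei and
Yazdanpanah \cite{YY}. The complete argument, outlined in
\cite[Section 6]{JBYS}, has three stages: (1) the theory of algebraic Riccati
equations turns the eigenvalue test into a positive definite matrix; (2) matrix
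inequalities show that this matrix is a contraction metric; (3) contraction
theory \cite{LS} gives convergence. In \cite{BOP}, the criterion is improved to
a linear matrix inequality (LMI). Recently, Shima and Bullo \cite{SB} showed
that this LMI characterizes the constant metrics common to all energies with the
given bounds. To pass from a frequency condition to a solution of the LMI, they
invoke the bounded real lemma. Starting from the hypotheses of \cite{JBYS},
each of these routes therefore needs an existence theorem for an unknown matrix.

This paper estimates the tracking error directly. Its contributions are the
following.
\begin{itemize}
\item We replace the three stages by one matrix identity and one application of
Plancherel's theorem to an explicit function (Lemma~\ref{lem} and
Theorem~\ref{th:main}). Both tracking theorems then follow by substituting the
control laws.
\item We obtain a decay rate and an overshoot bound in the Euclidean norm. They
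are explicit in $\|F\|$, $\|F^{-1}\|$ and the constants in the hypotheses, and
hold while the segment from the state to the reference stays in the set where
the Hessian is bounded.
\item We never use $F+F^\top\preceq0$. The criterion quoted in
\cite[Theorem 1]{JBYS} assumes this inequality, whereas the tracking theorems
allow coupled damping that violates it.
\end{itemize}

Our statements differ from the printed ones in two respects. First, we specify
which trajectories converge (Corollary~\ref{cor}), a point left implicit in
\cite{JBYS}. Second, we restore a factor $G_\te$ in the reference equation of
\cite[Theorem 3]{JBYS}, which changes nothing when the input matrix $G_\te$ is
the identity. Section~\ref{sec:ex} shows that neither adjustment can be
omitted. All comments and numbering refer to the arXiv version of \cite{JBYS}.

The ingredients are classical. The link between imaginary eigenvalues and
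singular values comes from \cite{Byers,BBK}. Treating the nonlinearity as a
bounded deviation from a linear gain is the small-gain method
\cite{Sandberg,Zames}, and the midpoint of the Hessian bounds is used for pH
systems in \cite{BOP,SB}. Cutting off a feedback signal and letting the linear
system run freely goes back to Popov \cite{Popov}. The closest arguments are
those of Gannot \cite[Lemma 2.5]{Gannot}, who extends trajectories and applies
Plancherel's theorem to obtain a storage function, and of Helffer and
Sj\"ostrand \cite{HS}, who derive explicit bounds for linear semigroups from
weighted Plancherel estimates. What we add is a choice of extension under which
the integral inequality directly compares the final error with the initial one.
Compared to \cite{Gannot}, there is no optimization over trajectories and no
storage function to be proved quadratic or definite. Compared to the small-gain
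method, no $\mathcal L_2$ bound on the error has to be proved first and then
converted into exponential decay.

Section~\ref{sec:pre} lists the hypotheses, and Section~\ref{sec:conv} proves
the convergence estimate. Section~\ref{sec:model} recalls the EM model, and
Section~\ref{sec:track} proves the tracking theorems. Two examples are given in
Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\textit{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for
the induced matrix norm, and $B^\her$ for the conjugate transpose of $B$. The
symbols $\succ$ and $\succeq$ denote the order of symmetric matrices. A matrix
is Hurwitz if all its eigenvalues have negative real part. Gradients and
Hessians do not involve $t$. All energy functions are twice differentiable, with
gradients jointly continuous in the state and time.

\section{Preliminaries}\label{sec:pre}

Let $F\in\R^{n\times n}$ be constant and $\cS\subseteq\R^n$ be open. We study
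\begin{equation}\label{eq:target}
\dot x=F\nabla\Hd(x,t)
\end{equation}
under the three conditions of \cite{YY}, as quoted in \cite[Theorem 1]{JBYS}:
\begin{itemize}
\item[(i)] $F$ is Hurwitz.
\item[(ii)] There are $0<\alpha<\beta$ with
$\alpha I\prec\nabla^2\Hd(x,t)\prec\beta I$ for all $x\in\cS$ and $t\ge0$.
\item[(iii)] With $\gamma\triangleq1-\alpha/\beta$ and some $\varepsilon>0$, no
eigenvalue of
\[
\cN\triangleq\begin{bmatrix}F&\gamma FF^\top\\
-(\gamma+\varepsilon)I&-F^\top\end{bmatrix}
\]
lies on the imaginary axis.
\end{itemize}
Set $m\triangleq(\beta+\alpha)/2$, $r\triangleq(\beta-\alpha)/2$ and
$\nu\triangleq\sqrt{\gamma(\gamma+\varepsilon)}$. The rate and the overshoot
bound will be
\begin{equation}\label{eq:const}
\sigma\triangleq\frac{m\nu-r}{\|F^{-1}\|},\qquad
C\triangleq\frac{2}{\nu}\sqrt{\|F\|\,\|F^{-1}\|}.
\end{equation}
Note that $\sigma>0$, because $m\nu>\beta\gamma/2=r$.

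A function $y:\R\to\R^n$ is called \emph{admissible} if it is continuous and
piecewise continuously differentiable, and both $y$ and $\dot y$ are square
integrable. The only tool we need beyond calculus, linear algebra and the basic
theory of differential equations is Plancherel's theorem: the unitary Fourier
transform $y\mapsto\hat y$ preserves the $\mathcal L_2$ norm. For admissible
$y$, it sends $\dot y$ to $i\omega\hat y(\omega)$.

\section{Convergence of the Target Dynamics}\label{sec:conv}

\subsection{The convergence estimate}

Define $Ly\triangleq my-F^{-1}\dot y$. The next lemma reads condition (iii) as a
lower bound for $L$.

\begin{Lem}\label{lem}
If $F$ is invertible and (iii) holds, then $\nu<1$, and every admissible $y$
satisfies
\begin{equation}\label{eq:planch}
\int_{-\infty}^{\infty}\bigl(|Ly|^2-m^2\nu^2|y|^2\bigr)\,dt\ge0 .
\end{equation}
\end{Lem}

\begin{proof}
For $\omega\in\R$, put $B=B(\omega)\triangleq I-i\omega F^{-1}$, so that
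$F-i\omega I=FB$ and $F^\top+i\omega I=B^\her F^\top$. For every
$w\in\mathbb C^n$,
\[
(\cN-i\omega I)
\begin{bmatrix}B^\her w\\-(\gamma+\varepsilon)F^{-\top}w\end{bmatrix}
=\begin{bmatrix}F(BB^\her-\nu^2I)w\\0\end{bmatrix}.
\]
By (iii), $\nu$ is therefore never a singular value of $B(\omega)$. The least
singular value is continuous in $\omega$ and is at least $|\omega|/\|F\|-1$, so
it exceeds $\nu$ for every $\omega$. At $\omega=0$ this gives $\nu<1$. Since
$\widehat{Ly}(\omega)=mB(\omega/m)\hat y(\omega)$, Plancherel's theorem gives
\eqref{eq:planch}.
\end{proof}

\begin{Thm}\label{th:main}
Assume (i)--(iii). Let $x_1,x_2$ solve \eqref{eq:target} on $[0,T]$, and suppose
that the segment joining $x_1(t)$ and $x_2(t)$ lies in $\cS$ for every
$t\in[0,T]$. Then
\[
|x_1(T)-x_2(T)|\le Ce^{-\sigma T}\,|x_1(0)-x_2(0)| .
\]
\end{Thm}

\begin{proof}
Let $\delta\triangleq x_1-x_2$. By (ii), the Jacobian of
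$x\mapsto mx-\nabla\Hd(x,t)$ has norm at most $r$ on $\cS$. The difference of
the values of this map at $x_1$ and $x_2$ is $L\delta$, so the mean value
inequality gives $|L\delta|\le r|\delta|$. Define
\begin{equation}\label{eq:ext}
y(t)\triangleq
\begin{cases}
e^{mt/\|F^{-1}\|}\,\delta(0), & t<0,\\
e^{\sigma t}\,\delta(t), & 0\le t\le T,\\
e^{mF(t-T)}\,y(T), & t>T.
\end{cases}
\end{equation}
This function is admissible by (i). On the three intervals we have,
respectively,
\[
|Ly|\le2m|y|,\qquad
|Ly|\le\bigl(r+\sigma\|F^{-1}\|\bigr)|y|=m\nu|y|,\qquad
Ly=0 .
\]
The contribution of $[0,T]$ to \eqref{eq:planch} is thus nonpositive, and the
other two intervals give
\[
\nu^2\int_T^\infty|y|^2dt\le4\int_{-\infty}^0|y|^2dt
=\frac{2\|F^{-1}\|}{m}\,|\delta(0)|^2 .
\]
Since $\dot y=mFy$ for $t>T$, we conclude that
\[
e^{2\sigma T}|\delta(T)|^2=|y(T)|^2=-2\int_T^\infty y^\top\dot y\,dt
\le2m\|F\|\int_T^\infty|y|^2dt\le C^2|\delta(0)|^2 . \qedhere
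\]
\end{proof}

\subsection{Region of convergence}

The following corollary covers the usual meanings of convergence on a
contraction region: within a convex region, near the reference, globally, and on
an invariant region.

\begin{Cor}\label{cor}
Assume (i)--(iii), and let $x^\star:[0,\infty)\to\cS$ solve \eqref{eq:target}.
Let $x$ be a solution with $x(0)\in\cS$.
\begin{itemize}
\item[(a)] For as long as the segment joining $x(t)$ and $x^\star(t)$ remains in
$\cS$,
\begin{equation}\label{eq:decay}
|x(t)-x^\star(t)|\le Ce^{-\sigma t}\,|x(0)-x^\star(0)| .
\end{equation}
For convex $\cS$, this means for as long as $x$ remains in $\cS$.
\item[(b)] If $\cS$ contains the closed ball of radius $\rho$ around every
$x^\star(t)$, and $|x(0)-x^\star(0)|<\rho/C$, then $x$ exists, remains in $\cS$
and satisfies \eqref{eq:decay} for all $t\ge0$. For $\cS=\R^n$, this covers
every initial state.
\item[(c)] If $\cS$ is connected, and all solutions starting in $\cS$ exist and
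remain there for all $t\ge0$, then $|x(t)-x^\star(t)|\le Ce^{-\sigma t}\ell$,
where $\ell$ is the length of any polygonal path in $\cS$ from $x(0)$ to
$x^\star(0)$.
\end{itemize}
\end{Cor}

\begin{proof}
Part (a) is Theorem~\ref{th:main}. In (b), the error starts below $\rho$ because
$C>1$. By (a), there is no first time at which it reaches $\rho$. On bounded
time intervals, $x$ thus stays in a compact subset of $\cS$, so it exists for
all $t\ge0$.

In (c), fix $T$. The vector field is locally Lipschitz in $x$ by (ii), so the
flow is uniformly continuous on the product of the path and $[0,T]$, and its
image is a compact subset of $\cS$. For a sufficiently fine subdivision of the
path, Theorem~\ref{th:main} therefore applies to the solutions starting at any
two consecutive points. Add the resulting estimates.
\end{proof}

\begin{Rem}
No metric is used in this paper, but the contraction property asserted in
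\cite{YY} can be recovered from the required supply of Willems
\cite{Willems,Gannot}. Let $W(v)$ be the infimum of
$\int_{-\infty}^0(|Ly|^2-m^2\nu^2|y|^2)\,dt$ over admissible $y$ with $y(0)=v$.
Testing with the first piece of \eqref{eq:ext} gives
$W(v)\le2m\|F^{-1}\||v|^2$. Continuing any $y$ by the last piece and using
\eqref{eq:planch} gives $W(v)\ge m\nu^2|v|^2/(2\|F\|)$. As
$(y_1,y_2)\mapsto(y_1+y_2,y_1-y_2)$ is a bijection, $W$ inherits the
parallelogram law from the integral. Being locally bounded, it is a quadratic
form $v^\top Pv$, and $P\succ0$. Continuing any $y$ by the middle piece and
shifting time gives $e^{2\sigma T}W(\delta(T))\le W(\delta(0))$ whenever
$|L\delta|\le r|\delta|$. Apply this to $\dot\delta=F\Sigma\delta$, where
$\Sigma$ is any fixed value of $\nabla^2\Hd$ on $\cS$, and differentiate at
$T=0$. The result is $PF\Sigma+\Sigma F^\top P\preceq-2\sigma P$.
\end{Rem}

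\section{Modeling and Problem Formulation}\label{sec:model}

The model and the controllers below are those of \cite{JBYS}. The state
$\eta=(q,p,x_\te)\in\R^n$, $n=2n_\tm+n_\te$, collects the positions
$q\in\R^{n_\tm}$, the momenta $p\in\R^{n_\tm}$ and the electrical variables
$x_\te\in\R^{n_\te}$. The energy is $\cH=H_1+H_\te$, with
\[
H_1(q,p)=\tfrac12p^\top M^{-1}(q)p+V(q),\qquad
H_\te(q,x_\te)=\tfrac12x_\te^\top\Psi(q)x_\te ,
\]
and $M(q),\Psi(q)\succ0$. The dynamics are
\begin{equation}\label{eq:plant}
\dot q=\nabla_p\cH,\qquad
\dot p=-\nabla_q\cH-R_\tm\nabla_p\cH,\qquad
\dot x_\te=(J_\te-R_\te)\Psi(q)x_\te+G_\te u,
\end{equation}
where $R_\tm\succeq0$, $R_\te\succeq0$, $J_\te=-J_\te^\top$ and the invertible
matrix $G_\te$ are constant. The problem is to track a \emph{feasible} reference
$\eta^\star=(q^\star,p^\star,x_\te^\star)$, that is, a solution of
\eqref{eq:plant} on $[0,\infty)$ for some input.

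\subsection{Target system with coupled damping}

Choose $K_\te\succeq0$ such that $\bar R_\te\triangleq R_\te+K_\te\succ0$, and
write $A\triangleq J_\te-\bar R_\te$. If $Av=sv$ with $|v|=1$, then
$\operatorname{Re}s=-v^\her\bar R_\te v<0$. Hence $A$ is Hurwitz, and in
particular invertible. Given $\Gamma\in\R^{n_\tm\times n_\te}$ and a coupled
damping matrix $D_\td\in\R^{n_\te\times n_\tm}$, the target system is
\begin{equation}\label{eq:closed}
\dot\eta=F\nabla\Hd(\eta,t),\qquad
F\triangleq\begin{bmatrix}0&I&0\\-I&-R_\tm&\Gamma\\
0&D_\td-\Gamma^\top&A\end{bmatrix}.
\end{equation}
From now on, (i)--(iii) and \eqref{eq:const} refer to this $F$ and to an open
set $\cS$ that contains the feasible reference $\eta^\star(t)$ for all $t\ge0$.

\section{Tracking Control Design}\label{sec:track}

\subsection{Tracking with a damped mechanical subsystem}

\begin{Asu}\label{as1}
The mechanical damping satisfies $R_\tm\succ0$.
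\end{Asu}

\begin{Thm}[{\cite[Theorem 2]{JBYS}}]\label{th:track1}
Let Assumption~\ref{as1} hold, and take $\Gamma=0$ and
$\Hd=\cH+\Theta_1(x_\te,t)$. Suppose that (ii) and (iii) hold and that
\begin{equation}\label{eq:ref1}
\dot x_\te^\star=D_\td M^{-1}(q^\star)p^\star
+A\bigl\{\Psi(q^\star)x_\te^\star+\nabla_{x_\te}\Theta_1(x_\te^\star,t)\bigr\}.
\end{equation}
Then \eqref{eq:plant} in closed loop with
\[
u=G_\te^{-1}\bigl\{D_\td M^{-1}(q)p-K_\te\Psi(q)x_\te
+A\nabla_{x_\te}\Theta_1(x_\te,t)\bigr\}
\]
tracks $\eta^\star$ exponentially on $\cS$: statements (a)--(c) of
Corollary~\ref{cor} hold with $x=\eta$ and $x^\star=\eta^\star$.
\end{Thm}

\begin{proof}
Substituting $u$ gives $\dot x_\te=D_\td\nabla_p\Hd+A\nabla_{x_\te}\Hd$. Since
$\Theta_1$ does not depend on $q$ or $p$, the closed loop is \eqref{eq:closed}.
The reference satisfies its first two rows by feasibility and the third by
\eqref{eq:ref1}.

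It remains to check (i). The matrix $F$ is block triangular, with diagonal
blocks $\bigl[\begin{smallmatrix}0&I\\-I&-R_\tm\end{smallmatrix}\bigr]$ and $A$.
An eigenvalue $s$ of the first block has an eigenvector $(v,sv)$ with $|v|=1$,
so $s^2+(v^\her R_\tm v)s+1=0$. The coefficients are positive, hence
$\operatorname{Re}s<0$. Thus $F$ is Hurwitz, and Corollary~\ref{cor} applies.
\end{proof}

\subsection{Tracking with partial or no mechanical damping}

\begin{Asu}\label{as2}
There is a function $\varphi(x_\te)$ such that
$\nabla_qH_\te=-\Gamma\nabla\varphi$ on $\cS$.
\end{Asu}

Let $z\triangleq-G_\te^\top A^{-\top}(\Gamma^\top q+x_\te)$, and let $z^\star$
be its value along $\eta^\star$.

\begin{Thm}[{\cite[Theorem 3]{JBYS}, with $G_\te$ restored}]\label{th:track2}
Let Assumption~\ref{as2} hold, and take
$\Hd=H_1+\varphi(x_\te)+\Theta_2(z,t)$. Suppose that (i)--(iii) hold and that
\begin{equation}\label{eq:ref2}
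\dot x_\te^\star=(D_\td-\Gamma^\top)M^{-1}(q^\star)p^\star
+A\nabla\varphi(x_\te^\star)-G_\te\nabla_z\Theta_2(z^\star,t).
\end{equation}
Then \eqref{eq:plant} in closed loop with
\[
u=G_\te^{-1}\bigl\{(R_\te-J_\te)\Psi(q)x_\te+(D_\td-\Gamma^\top)M^{-1}(q)p
+A\nabla\varphi(x_\te)\bigr\}-\nabla_z\Theta_2(z,t)
\]
tracks $\eta^\star$ exponentially on $\cS$: statements (a)--(c) of
Corollary~\ref{cor} hold with $x=\eta$ and $x^\star=\eta^\star$.
\end{Thm}

\begin{proof}
The chain rule gives $A\nabla_{x_\te}\Theta_2=-G_\te\nabla_z\Theta_2$ and
$\nabla_q\Theta_2=\Gamma\nabla_{x_\te}\Theta_2$. Also,
$\nabla_p\Hd=\nabla_p\cH=M^{-1}(q)p$. By the first identity, substituting $u$
yields
\[
\dot x_\te=(D_\td-\Gamma^\top)\nabla_p\Hd+A\nabla_{x_\te}\Hd .
\]
By the second identity and Assumption~\ref{as2},
\[
-\nabla_q\Hd+\Gamma\nabla_{x_\te}\Hd=-\nabla_qH_1+\Gamma\nabla\varphi
=-\nabla_q\cH\quad\text{on }\cS .
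\]
Hence the closed loop is \eqref{eq:closed} on $\cS$. The reference solves it by
feasibility and \eqref{eq:ref2}, and Corollary~\ref{cor} applies.
\end{proof}

\begin{Rem}
In \cite{JBYS}, the first theorem also assumes bounds on the $(q,p)$ block of
$\nabla^2\cH$, which already follow from (ii). The second also assumes
$K_\te\succ0$ and $\nabla^2\varphi(x_\te^\star)\succ0$, which the proof above
does not need.
\end{Rem}

\section{Examples}\label{sec:ex}

Two examples justify the adjustments announced in the introduction. In both,
\[
n_\tm=n_\te=1,\quad M=\Psi=R_\tm=K_\te=1,\quad
J_\te=R_\te=D_\td=\Gamma=0,\quad \varphi=\tfrac12x_\te^2 .
\]
Then $F$ is Hurwitz. Take $\alpha<1<\beta$ close to $1$ and $\varepsilon$ small.
Condition (iii) holds, because $\cN$ is close to
$\operatorname{diag}(F,-F^\top)$.

\subsection{A double-well potential}

Let $G_\te=1$, $\Theta_1=\Theta_2=0$, $V=(q^2-1)^2/8$ and $\eta^\star=(1,0,0)$.
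Since $\nabla^2\Hd=I$ at $(\pm1,0,0)$, the hypotheses of both tracking theorems
hold when $\cS$ is the union of two small balls around these points. However,
$(-1,0,0)$ is a closed-loop equilibrium. The hypotheses alone thus do not make
every trajectory converge to $\eta^\star$, or even every trajectory that remains
in $\cS$.

\subsection{A non-unit input gain}

Let $G_\te=2$, $V=q^2/2$, $\Theta_2=z$ and $\cS=\R^3$, so that $\nabla^2\Hd=I$.
Without the factor $G_\te$, equation \eqref{eq:ref2} reads
$\dot x_\te^\star=-x_\te^\star-1$, and the feasible reference
$\eta^\star=(0,0,-1)$ satisfies it. The closed loop has $\dot x_\te=-x_\te-2$,
so no trajectory converges to this reference.

\section{Concluding Remarks}\label{sec:con}

Under conditions (i)--(iii), both tracking theorems reduce to the inequality
\eqref{eq:planch} evaluated on the function \eqref{eq:ext}. The first piece of
that function measures the initial error, the last piece measures the final
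error, and the nonlinear motion between them contributes with a favorable sign.
The constants in \eqref{eq:const} require no matrix equation to be solved. We do
not claim that they are optimal. The best rate that one constant metric can
certify for the whole class of energies is characterized in \cite{SB}.

\end{document}
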